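# THE MINIMAX RISK OF ROBUST DEEP LEARNING FOR EVERY COVARIATE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks trained with a Lipschitz loss tolerate arbitrary response noise, but the known guarantee for heavy-tailed covariates sees the input distribution only through one moment of its norm. We determine the minimax excess risk of Frobenius-constrained ReLU networks, under absolute, Huber and similar losses, for each individual covariate distribution with a finite mean. Our upper and lower bounds agree up to universal constants for every depth, width, dimension, sample size and contamination level, and for every failure probability below a universal threshold. An optimal procedure projects the training inputs onto an ellipsoid determined by their distribution and minimizes a trimmed empirical risk. A second procedure needs no knowledge of that distribution and is minimax under $p$-th moment conditions, simultaneously for all $p\in(1,2]$. Ordinary empirical risk minimization does not attain these rates.

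## 1 INTRODUCTION

A Lipschitz loss limits the influence of an extreme response, but not that of an extreme input. Anonymous (2026, Theorem 1) quantifies this for networks with $\ell$ hidden layers and bounded Frobenius norms. For $p\in(1,2]$, with probability $1-t$, empirical risk minimization (ERM) has excess risk at most

$$C\Lambda\,\frac{\sqrt{\ell+1}\;(\mathbb E\|x\|^p)^{1/p}}{t\,n^{1-1/p}},\tag{1}$$

where $\Lambda$ is the product of the norm bounds and Lipschitz constants. That paper proves a lower bound for estimating a risk level, but none for the excess risk. We ask for the best possible excess risk under any given covariate law. Our contributions are the following.

1. *The exact rate for every covariate law.* We identify a functional $r_n(t,\varepsilon)$ of the law such that excess risk $C\Lambda r_n(t,\varepsilon)$ is attainable, even when a fraction $\varepsilon$ of the sample is corrupted (Theorem 1). For ReLU networks, no estimator with values in the class does better, whatever the law (Theorem 4).
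2. *Adaptation to an unknown law.* Under the hypotheses of (1), a single estimator achieves
$$C\Lambda\,w_p\Big(\frac{d_p+\log(2/t)}{n}+\varepsilon\Big)^{1-1/p}.$$
Here $w_p$ is the largest $L_p$ norm of a one-dimensional marginal, and $d_p$ is an effective dimension (Corollary 1).
3. *Limits.* ERM does not satisfy the last bound. No estimator that ignores the covariate law attains $r_n$ for all laws (Proposition 3).

**Literature comparison.** The bound (1) rests on the Rademacher estimate of Golowich et al. (2020). Sellke (2023) refines its depth dependence, and Shamir (2026) uses operator norms to improve the norm dependence at a slower rate. No improvement of Rademacher estimates can yield our rates, because the Rademacher complexity itself can exceed the minimax risk by a power of the dimension (Section 4).

Oliveira & Resende (2023, Theorem 3.1), building on Lugosi & Mendelson (2021), obtain optimal confidence and contamination terms for trimmed means over general classes. The complexity term in that theorem is the expected supremum of the empirical process, and they remark that its necessity was known only for Gaussian mean estimation. We use their counting-and-truncation scheme, and identify a smaller complexity term that is necessary for every covariate law. For vector means, Cherapanamjeri et al. (2020) found the exponents of Corollary 1, with the ambient dimension and known $p$.

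Sabato et al. (2013) give distribution-specific bounds for one linear learning rule, which are nearly tight for sub-Gaussian product laws. Our lower bound covers all integrable laws and all estimators with values in the network class.

## 2 SETUP

**Data, loss and trimmed risk.** The pairs $(y_i,x_i)$, $i\le n$, are independent copies of $(y,x)\in\mathbb R\times\mathbb R^d$. We write $P$ for the law of $x$ and assume only that $\mathbb E\|x\|<\infty$, where $\|\cdot\|$ is the Euclidean norm. A possibly randomized adversary inspects the sample and replaces at most $\varepsilon n$ pairs, $\varepsilon\in[0,1]$. We observe the result $(\tilde y_i,\tilde x_i)_{i\le n}$. The setting of (1) is $\varepsilon=0$.

The loss $h:\mathbb R\to\mathbb R$ is $c_h$-Lipschitz. For $f$ in the class $\mathcal F$ defined below, put

$$L(f):=\mathbb E[h(y-f(x))-h(y)],\qquad \mathcal E(f):=L(f)-\inf_{f^*\in\mathcal F}L(f^*).$$

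Both are finite without any condition on $y$. For $z\in\mathbb R^n$ with sorted entries $z_{(i)}$, let $\mathrm{tm}_k(z):=\frac1n\sum_{k<i\le n-k}z_{(i)}$, an empty sum being zero. For measurable $T:\mathbb R^d\to\mathbb R^d$, the trimmed risk is

$$\widehat L_{T,k}(f):=\mathrm{tm}_k\Big(\big(h(\tilde y_i-f(T\tilde x_i))-h(\tilde y_i)\big)_{i\le n}\Big).$$

We write $\Pi_K$ for the Euclidean projection onto a closed convex set $K$. The letters $c,C,C_1,\dots$ denote positive universal constants.

**Sizes and complexity measures.**

**Definition 1 (Rate functionals).** With suprema over measurable $u:\mathbb R^d\to\mathbb R^d$ and $m:\mathbb R^d\to[-1,1]$, let

$$\begin{aligned}
\rho_n&:=\sup\big\{\|\mathbb E[x\,u(x)^\top]\|_F:\ \|u(x)\|\le1,\ \mathbb E[u(x)u(x)^\top]\preceq I/n\big\},\\
D(\delta)&:=\sup\big\{\|\mathbb E[m(x)x]\|:\ \mathbb E\,m(x)^2\le\delta\big\},\\
H(\varepsilon)&:=\sup\big\{\|\mathbb E[m(x)x]\|:\ \mathbb E|m(x)|\le\varepsilon\big\}.
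\end{aligned}$$

These measure the costs of complexity, confidence and contamination. The rate of $P$ is

$$r_n(t,\varepsilon):=\rho_n+D\big(\log(2/t)/n\big)+H(\varepsilon).$$

**Definition 2 (Moments).** For $p\in(1,2]$, let $s_p:=(\mathbb E\|x\|^p)^{1/p}$ and $w_p:=\sup_{\|v\|\le1}(\mathbb E|\langle v,x\rangle|^p)^{1/p}$. When $0<s_p<\infty$, the effective dimension is $d_p:=(s_p/w_p)^2$.

The functions $D$ and $H$ are nondecreasing. Rescaling $m$ shows that $H$ is subadditive and that $D(\lambda\delta)\le\sqrt\lambda\,D(\delta)$ for $\lambda\ge1$. Moreover,

$$H\le D,\qquad D(1/n)\le\rho_n,\qquad D(\delta)\le w_p\,\delta^{1-1/p}.\tag{2}$$

These follow, respectively, from $m^2\le|m|$, from the choice $u=me_1$, and from Hölder's inequality with $|m|^{p/(p-1)}\le m^2$.

**Feedforward networks.** As in (1), $\mathcal F=\{f_\Theta:\Theta\in\mathcal M\}$ with

$$f_\Theta(x)=\Theta^\ell\sigma_\ell\big(\Theta^{\ell-1}\cdots\sigma_1(\Theta^0x)\big).$$

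Here $\mathcal M$ is a nonempty subset of the ball $\{\max_j\|\Theta^j\|_F\le b\}$. Each $\sigma_j$ is an $a$-Lipschitz, positively homogeneous scalar function applied coordinatewise. We set $\Lambda:=c_ha^\ell b^{\ell+1}>0$.

**Remark 1 (Measurability).** Our objectives are continuous in the weights, so suprema may be taken over countable dense sets. We take $\mathcal M$ closed, so that measurable minimizers exist. Otherwise one uses approximate minimizers and adds their tolerance to the bounds.

## 3 MAIN RESULTS

### 3.1 Robust deep learning at the optimal rate

**Theorem 1 (Known covariate law).** *There is a centered, possibly degenerate ellipsoid $K$, depending only on $P$ and $n$, with the following property. Let $t\in(0,1)$, let $k=\lceil4\log(2/t)+2\varepsilon n\rceil$, and let $\widehat f$ minimize $\widehat L_{\Pi_K,k}$ over $\mathcal F$. Then, for every conditional law of $y$ given $x$ and every adversary,*

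$$\mathbb P\big(\mathcal E(\widehat f)\le C\Lambda\,r_n(t,\varepsilon)\big)\ge1-t.$$

The projection is used only in training. The output belongs to $\mathcal F$ and is evaluated on unprojected inputs. Theorem 4 gives the matching lower bound.

When $P$ is unknown, $\rho_n$ is replaced by its radial counterpart

$$\bar\rho_n:=\inf_{R\ge0}\Big\{\sqrt{\mathbb E\min(\|x\|,R)^2/n}+D\big(P(\|x\|>R)\big)\Big\}.$$

**Theorem 2 (Unknown covariate law).** *For every $t\in(0,1)$ there is an estimator $\widehat f\in\mathcal F$, computed from the observations and $(h,\mathcal F,\Lambda,t,\varepsilon)$ alone, such that for every law of $(y,x)$ and every adversary, with probability at least $1-t$,*

$$\mathcal E(\widehat f)\le C\Lambda\big[\bar\rho_n+D(\log(2/t)/n)+H(\varepsilon)\big].$$

**Corollary 1 (Finite moments).** *On the same event, for every $p\in(1,2]$ with $0<s_p<\infty$,*

$$\mathcal E(\widehat f)\le C\Lambda\,w_p\Big(\frac{d_p+\log(2/t)}n+\varepsilon\Big)^{1-1/p},\qquad\text{and}\qquad 1\le d_p\le\frac{\pi d}2.$$

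For $\varepsilon=0$, both (1) and Corollary 1 are multiples of $\Lambda w_pn^{-(1-1/p)}$. The multiplier improves from

$$\frac{\sqrt{(\ell+1)\,d_p}}{t}\qquad\text{to}\qquad\big(d_p+\log(2/t)\big)^{1-1/p}.$$

Confidence now enters logarithmically and additively. For $p<2$, the exponent of the effective dimension is also strictly smaller.

### 3.2 Uniform risk estimation after preprocessing

The cost of training on $Tx$ in place of $x$ is

$$\Gamma_n(T):=\sqrt{\mathbb E\|Tx\|^2/n}+\Phi(T),\qquad\Phi(T):=\sup_{\|v\|\le1}\mathbb E|\langle v,x-Tx\rangle|.$$

Although the networks are nonlinear, the bias $\Phi(T)$ involves only one-dimensional marginals.

**Theorem 3 (Uniform trimmed-risk bound).** *Let $T$ be measurable, let $s>0$, and let $k\ge4s$ be an integer. With probability at least $1-2e^{-s}$, the following holds for all $f\in\mathcal F$ and all $z\in\mathbb R^n$ that differ from $(h(y_i-f(Tx_i))-h(y_i))_{i\le n}$ in at most $k/2$ coordinates:*

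$$|\mathrm{tm}_k(z)-L(f)|\le C\Lambda\big[\Gamma_n(T)+D(s/n)+H(k/n)\big].$$

### 3.3 The ellipsoidal clipping principle

Let $\mathcal Q$ be the set of positive semidefinite $d\times d$ matrices of trace at most one. The following duality links the upper and lower bounds.

**Proposition 1 (Clipping principle).** *Every measurable $T$ satisfies $\rho_n\le\sqrt{\pi/2}\,\Gamma_n(T)$. Conversely, some centered ellipsoid $K$ satisfies*

$$\mathbb E\|\Pi_Kx\|^2\le2n\rho_n^2,\qquad\sup_{Q\in\mathcal Q}\mathbb E\|Q^{1/2}(x-\Pi_Kx)\|\le\rho_n.\tag{3}$$

*In particular, taking $Q=vv^\top$ gives $\Gamma_n(\Pi_K)\le(1+\sqrt2)\rho_n$.*

## 4 RATES FOR COMMON COVARIATE MODELS

For symmetric laws the rate is explicit, and the estimator of Theorem 2 attains it without knowing $P$.

**Proposition 2 (Symmetric covariates).** *Suppose $P$ is invariant under permutations and sign changes of the coordinates. Let $\omega_r:=\min(1,\|x\|/r)$, $\omega_0:=\mathbf 1\{x\ne0\}$, and*

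$$R:=\inf\{r>0:\mathbb E\omega_r^2\le d/n\},\qquad\lambda:=d^{-1/2}\,\mathbb E[\omega_R\|x\|].$$

*Then $\lambda\le\rho_n\le\sqrt{\pi/2}\,\bar\rho_n\le4\lambda$.*

**Student covariates.** Let the coordinates be independent Student variables with $\alpha\in(1,2)$ degrees of freedom, and let $n\ge\max(d,2)$. Up to constants depending on $\alpha$,

$$\rho_n\asymp\sqrt d\;n^{-(1-1/\alpha)}.\tag{4}$$

The simulations of Anonymous (2026) use $\alpha=1.25$, where (4) gives $\sqrt d\,n^{-1/5}$. The bound (1) requires $p<\alpha$ and misses this exponent. The Rademacher complexity of the full ReLU class is at least $\mathbb E\max_i\|x_i\|/n\gtrsim d^{1/\alpha}n^{-(1-1/\alpha)}$ when $b=1$. It therefore exceeds (4) by a factor of order $d^{1/\alpha-1/2}$.

**Gaussian covariates.** If $x\sim N(0,\Sigma)$ and $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then

$$\rho_n\asymp\Big(\frac1n\sum_{j\le\min(n,d)}\lambda_j\Big)^{1/2}.\tag{5}$$

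Only the leading $n$ eigenvalues matter, whereas (1) involves the full trace.

## 5 OPTIMALITY AND LIMITS

In this section the activations are ReLU, $a=1$, and $\mathcal M$ is the full Frobenius ball. Depth and widths are arbitrary.

**Theorem 4 (Lower bound for every covariate law).** *There are universal constants $c,t_0>0$ with the following property. Suppose $h$ is differentiable outside a compact set and $h'(z)\to\pm c_h$ as $z\to\pm\infty$. Fix any $P$, $n$, $\varepsilon$ and $t\in(0,t_0]$. For every estimator $\widehat f\in\mathcal F$, which may depend on $P$, there are a conditional law of $y$ given $x$ and an adversary such that*

$$\mathbb P\big(\mathcal E(\widehat f)\ge c\Lambda\,r_n(t,\varepsilon)\big)>t.$$

The condition on $h$ covers the absolute, Huber, generalized Huber and Charbonnier losses. For these losses, Theorems 1 and 4 show that the minimax excess risk at confidence $1-t$ is of order $\Lambda r_n(t,\varepsilon)$ for every $P$.

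**Proposition 3 (Limits).** *Let $p\in(1,2]$ and $h(z)=|z|$.*

*(a) Corollary 1 is minimax. For all $d,n,t,\varepsilon$, some law with $d_p=d$ satisfies*
$$r_n(t,\varepsilon)\ge w_p\min\{1,(d+\log(2/t))/n+\varepsilon\}^{1-1/p}.$$

*(b) ERM is suboptimal. Let $\varepsilon=0$, $t\le1/50$ and $n^{p-1}t\ge d^{p/2}$. For some law of $(y,x)$ with $x\in\mathbb R^{d+1}$ and $d/3\le d_p\le3d$, every empirical risk minimizer satisfies, with probability greater than $t$,*
$$\mathcal E(\widehat f)\ge\tfrac1{15}\Lambda\,w_p\sqrt{d_p}\;t^{-1/p}\,n^{-(1-1/p)}.$$

*(c) Theorem 1 needs information about $P$. Let $n\ge C$, $d=n^3$ and $\varepsilon=0$. For every estimator in $\mathcal F$ that does not depend on $P$, some law of $(y,x)$ has $r_n(t,0)\le C\sqrt{\log(2/t)/n}$ for all $t$, while $\mathbb P(\mathcal E(\widehat f)\ge\Lambda/4)\ge1/2$.*

## 6 CONCLUSION

For norm-constrained ReLU networks, the minimax excess risk under any integrable covariate law is given by three variational quantities that involve only linear functions of the input. The characterization is worst-case over the responses and concerns estimators inside the class, so faster rates remain possible under assumptions on the noise. We have not addressed computation or optimized constants. It remains open how many unlabeled inputs suffice to learn the ellipsoid of Theorem 1.

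## A PROOFS

By homogeneity, we may divide the weights by $b$, the activations by $a$ and the responses by $a^\ell b^{\ell+1}$, and replace $h$ by $h(a^\ell b^{\ell+1}\,\cdot)/\Lambda$. We therefore assume $a=b=c_h=\Lambda=1$. Throughout, $\zeta$ is an independent standard Gaussian variable or vector. The classical results (B1)–(B7) are stated in Appendix B.

### A.1 Two lemmas on the network class

Let $\mathcal N_j$ be the class of all networks with activations $\sigma_1,\dots,\sigma_j$, arbitrary widths and Frobenius norms at most one. It is symmetric, and $\mathcal F\subset\mathcal N_\ell$. Normalizing the rows of the last hidden layer and applying Cauchy–Schwarz, as in Neyshabur et al. (2015), writes each $f\in\mathcal N_j$ as

$$f=\sum_ic_i\,\sigma_j\circ f_i,\qquad f_i\in\mathcal N_{j-1},\quad\sum_i|c_i|\le1.\tag{6}$$

**Lemma 1 (Domination by linear functions).** *For each $f\in\mathcal N_\ell$ there is a measure $\nu$ of mass at most one on the unit ball such that $|f(x)-f(x')|\le\int|\langle v,x-x'\rangle|\,d\nu(v)$ for all $x,x'$. Consequently, for every $T$ and every $[0,1]$-valued random variable $\omega$,*

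$$\mathbb E|f(x)-f(Tx)|\le\Phi(T),\qquad\mathbb E[\omega|f(x)|]\le\min\{D(\mathbb E\omega^2),H(\mathbb E\omega)\}.$$

*Proof.* The first claim follows from (6) by induction, and it implies the bound by $\Phi(T)$. For the last bound, use $f(0)=0$ and take $m(x)=\mathbb E[\omega\mid x]\operatorname{sign}\langle v,x\rangle$ in Definition 1. ∎

The next lemma keeps our constants independent of depth. It exploits the near rank-one behavior forced by a Frobenius budget, a phenomenon also used by Golowich et al. (2020) and Sellke (2023).

**Lemma 2 (Gaussian width).** *Let $\mu$ be a finite measure with $S^2:=\int\|x\|^2d\mu<\infty$, and let $G$ be the isonormal Gaussian process on $L_2(\mu)$. Then $\mathbb E\sup_{f\in\mathcal N_\ell}|G(f)|\le21S$.*

*Proof.* Write $\sigma_j(z)=\alpha_jz+\beta_j|z|$, where $|\alpha_j|+|\beta_j|\le1$, and put $B_j:=\sum_{i\le j}|\beta_i|$.

*Step 1: one sign dominates.* For vectors $z,z'$, let $M:=\|z\|\|z'\|$ and $N:=(M-\langle z,z'\rangle)/2\in[0,M]$. Let $M',N'$ be the same quantities for $\sigma(Wz),\sigma(Wz')$, where $\|W\|_F\le1$ and $\sigma$ has coefficients $\alpha,\beta$. We claim that

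$$M'N'\le(1-|\beta|/2)\,MN.\tag{7}$$

This is trivial if $M=0$. Otherwise, all four quantities are invariant under $(z,z')\mapsto(rz,z'/r)$ for $r>0$, so we may assume $\|z\|=\|z'\|$. Then $z=u+v$ and $z'=u-v$ with $u\perp v$, $M=\|u\|^2+\|v\|^2$ and $N=\|v\|^2$. By orthogonality, some $\lambda\in[0,1]$ satisfies $\|Wu\|^2\le\lambda\|u\|^2$ and $\|Wv\|^2\le(1-\lambda)\|v\|^2$.

For real $r,r'$ we have $\frac12|\sigma(r+r')-\sigma(r-r')|\le(1-|\beta|)|r'|+|\beta|\min(|r|,|r'|)$. The AM–GM inequality and convexity of the square now give

$$\begin{aligned}
M'&\le\lambda\|u\|^2+(1-\lambda)\|v\|^2\le M,\\
N'&\le\tfrac14\|\sigma(Wz)-\sigma(Wz')\|^2\le(1-|\beta|)\|Wv\|^2+|\beta|\min(\|Wu\|^2,\|Wv\|^2)\le N.
\end{aligned}$$

If $\lambda\ge1/2$, then $N'\le N/2$. If $\lambda<1/2$ and $\|u\|\ge\|v\|$, then $M'\le M/2$. In the remaining case $\|Wu\|^2\le N/2$, so $N'\le(1-|\beta|/2)N$. This proves (7).

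For $\|w\|\le1$ we also have $-\langle w,z\rangle\langle w,z'\rangle\le\|v\|^2=N\le\sqrt{MN}$. Iterating (7) from the inputs $x,x'$ shows that the positive and negative parts of any $f\in\mathcal N_j$ satisfy $f_+(x)f_-(x')\le e^{-B_j/4}\|x\|\|x'\|$. Squaring and integrating in both variables gives, with norms in $L_2(\mu)$,

$$\min(\|f_+\|,\|f_-\|)\le e^{-B_j/8}S.$$

*Step 2: comparison.* Let $\mathcal W_j:=\mathbb E\sup_{f\in\mathcal N_j}|G(f)|$ and $\mathcal T:=\{f\in\mathcal N_j:\|f_-\|\le\|f_+\|\}$, so that $\mathcal N_j=\mathcal T\cup-\mathcal T$. Put $\delta:=\sqrt2e^{-B_j/16}S$. On $\{\pm1\}\times\mathcal T$, compare the processes $sG(|f|)$ and $s(G(f)+\delta\zeta)$. For equal signs, the first has smaller increments. The same holds for opposite signs, since $\|f\|,\|f'\|\le S$ and

$$\big\||f|+|f'|\big\|^2-\|f+f'\|^2=4\langle f_+,f'_-\rangle+4\langle f_-,f'_+\rangle\le8e^{-B_j/8}S^2=4\delta^2.$$

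By (B2), $\mathbb E\sup_{\mathcal N_j}|G(|f|)|\le\mathcal W_j+\delta\sqrt{2/\pi}$. Hence (6) gives

$$\mathcal W_{j+1}\le\mathcal W_j+\tfrac2{\sqrt\pi}|\beta_{j+1}|e^{-B_j/16}S.$$

Finally, $\mathcal W_0\le S$, and $\sum_j|\beta_{j+1}|e^{-B_j/16}\le e^{1/16}\int_0^\infty e^{-r/16}dr<17.1$. ∎

### A.2 Proof of Proposition 1

Let $u$ be feasible in Definition 1. Cauchy–Schwarz, applied row by row, gives $\|\mathbb E[(Tx)u^\top]\|_F^2\le\mathbb E\|Tx\|^2/n$. For $\|B\|_F\le1$,

$$\mathbb E\langle Bu,x-Tx\rangle\le\mathbb E\|B^\top(x-Tx)\|=\sqrt{\pi/2}\;\mathbb E|\langle B\zeta,x-Tx\rangle|\le\sqrt{\pi/2}\;\Phi(T).$$

Together these prove the first claim.

If $\rho_n=0$, then $x=0$ almost surely and $K=\{0\}$ works. Otherwise let $R:=n\rho_n$. For $T\in L_2(P;\mathbb R^d)$ and $Q\in\mathcal Q$, define

$$\Psi(T,Q):=\frac{\mathbb E\|Tx\|^2}{2R}+\mathbb E\|Q^{1/2}(x-Tx)\|.$$

This function is continuous, convex in $T$ and concave in $Q$.

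Fix $Q$, and let $\pi_Q$ be the projection of $x$ onto the ellipsoid $K_Q:=\{RQ^{1/2}v:\|v\|\le1\}$. The support function of $K_Q$ is $R\|Q^{1/2}\cdot\|$. Hence $R\|Q^{1/2}(x-Tx)\|\ge\langle\pi_Q,x-Tx\rangle$, with equality when $Tx=\pi_Q$. Completing the square gives

$$\Psi(T,Q)\ge J(Q)+\frac{\mathbb E\|Tx-\pi_Q\|^2}{2R},\qquad J(Q):=\min_T\Psi(T,Q)=\frac1R\,\mathbb E\big[\langle\pi_Q,x\rangle-\tfrac12\|\pi_Q\|^2\big].\tag{8}$$

Write $\pi_Q=RQ^{1/2}v(x)$ with $v$ measurable and $\|v\|\le1$. Put $V:=\mathbb E[vv^\top]$ and $\theta:=n\operatorname{tr}(QV)$. The function $u:=(I+nV)^{-1/2}v$ is feasible in Definition 1. Also $Q^{1/2}v=Bu$, where $B:=Q^{1/2}(I+nV)^{1/2}$ satisfies $\|B\|_F^2\le1+\theta$. Therefore

$$J(Q)=\mathbb E\langle Bu,x\rangle-\rho_n\theta/2\le\rho_n\big(\sqrt{1+\theta}-\theta/2\big)\le\rho_n.$$

The function $J$ is upper semicontinuous, so it has a maximizer $Q^*$. By (B6) there are $T_i$ with $\max_Q\Psi(T_i,Q)\to J(Q^*)$. Inequality (8) at $Q^*$ forces $T_ix\to\pi_{Q^*}$ in $L_2$. Thus $K:=K_{Q^*}$ satisfies $\Psi(\Pi_K,Q)\le\rho_n$ for all $Q\in\mathcal Q$. Both terms of $\Psi$ are nonnegative, so (3) follows. ∎

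### A.3 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* We follow the counting-and-truncation scheme of Lugosi & Mendelson (2021) and Oliveira & Resende (2023). Put $\kappa:=k/n$, $\delta:=s/n\le\kappa/4$ and $\Delta:=\Gamma_n(T)+D(\delta)+H(\kappa)$. If $\Delta=0$, then $x=Tx=0$ almost surely and the claim is trivial. So assume $0<\Delta<\infty$.

Let $g_f:=h(y-f(Tx))-h(y)$, and let $\mathbb E_n$ denote the average over the clean sample. By Lemma 1, $|\mathbb Eg_f-L(f)|\le\Delta$, and for $\omega\in[0,1]$,

$$\mathbb E[\omega|g_f|]\le\Delta\quad\text{whenever }\mathbb E\omega\le\kappa\text{ or }\mathbb E\omega^2\le\delta.\tag{9}$$

For every 1-Lipschitz $\phi$ with $\phi(0)=0$, (B1) and Lemma 2 with $\mu=\sum_i\delta_{Tx_i}$ give

$$\mathbb E\sup_f|(\mathbb E_n-\mathbb E)\phi(g_f)|\le108\Delta.\tag{10}$$

Set $M:=2000\Delta/\kappa$. Then $\mathbb P(|g_f|>M)\le\kappa$, for otherwise $\omega=\kappa\mathbf 1\{|g_f|>M\}/\mathbb P(|g_f|>M)$ would violate (9). Applying (9) once more gives $\mathbb E(|g_f|-M)_+\le\Delta$.

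*Counting.* The functions $\psi_f:=\min\{(|g_f|-M)_+,M\}/M$ take values in $[0,1]$ and have mean and variance at most $\kappa/2000$. By (10) and (B4), with probability at least $1-e^{-s}$,

$$\sup_f\mathbb E_n\psi_f\le\frac{217\kappa}{2000}+\sqrt{\frac{2\delta\kappa}{2000}}+\frac{4\delta}3\le\frac\kappa2.$$

On this event, each vector $z$ in the statement has at most $k$ entries outside $[-2M,2M]$, and all of them are trimmed. Let $\phi$ be the projection onto this interval. At most $2k$ entries are trimmed and at most $k/2$ are altered, so

$$|\mathrm{tm}_k(z)-\mathbb E_n\phi(g_f)|\le4M\kappa+2M\kappa\le C\Delta.$$

*Truncation.* We have $|\mathbb E\phi(g_f)-\mathbb Eg_f|\le\Delta$. Let $v^2:=\mathbb E\phi(g_f)^2$. Taking $\omega=|\phi(g_f)|/\max(2M,v/\sqrt\delta)$ in (9) gives $v^2\le\Delta\max(2M,v/\sqrt\delta)$. Since $M\delta\le500\Delta$, it follows that $v\sqrt\delta\le C\Delta$. By (10) and (B4), with probability at least $1-e^{-s}$,

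$$\sup_f|(\mathbb E_n-\mathbb E)\phi(g_f)|\le C\Delta.$$

Adding these estimates proves the theorem. ∎

*Proof of Theorem 1.* Take $K$ from Proposition 1, and apply Theorem 3 with $T=\Pi_K$ and $s=\log(2/t)$. The adversary alters at most $k/2$ entries. Since $k\le6s+2\varepsilon n$, we have $H(k/n)\le6D(s/n)+2H(\varepsilon)$. Finally, $\mathcal E(\widehat f)\le2\sup_f|\widehat L_{\Pi_K,k}(f)-L(f)|$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We select the trimming level by the method of Lepski (1990). Let $\bar s:=\log(8/t)$ and $j_0:=\lceil8\bar s+4\varepsilon n\rceil$. Let $\mathcal J$ consist of the numbers $2^lj_0\le32\max(n,j_0)$ with integer $l\ge0$, and put $s(j):=\bar sj/j_0\le j/8$.

Define $N_r:=nP(\|x\|>r)$, $\widehat N_r:=\#\{i:\|\tilde x_i\|>r\}$ and $R_j:=\min\{r\ge0:N_r\le j\}$. Set

$$V_j^2:=\frac{\mathbb E\min(\|x\|,R_j)^2}n=\frac1{n^2}\int_0^\infty2rN_r\mathbf 1\{N_r>j\}\,dr,\qquad\widehat V_j^2:=\frac8{n^2}\int_0^\infty2r\widehat N_r\mathbf 1\{\widehat N_r\ge j/4\}\,dr.$$

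*Estimating $V_j$.* By the quantile transform, we may assume that $\#\{i:\|x_i\|>r\}=\#\{i:nU_i<N_r\}$ for all $r$, with independent uniform variables $U_i$. For $j\le n$, Chernoff's bounds place $\#\{i:nU_i<j\}$ in $[j/2,2j]$, except with probability $2e^{-j/8}\le2e^{-s(j)}$. Suppose this holds for all such $j\in\mathcal J$. Since $\varepsilon n\le j/4$, we then have, for all $r$ and all $j\in\mathcal J$,

$$N_r\le j\ \Rightarrow\ \widehat N_r\le3j,\qquad N_r\ge j\ \Rightarrow\ \widehat N_r\ge j/4.$$

If $N_r\ge j_0$, choosing $j\le N_r<2j$ gives $N_r/8\le\widehat N_r\le6N_r$. Consequently,

$$V_j\le\widehat V_j,\qquad\widehat V_{16j}\le7V_j.\tag{11}$$

*The candidates.* Let $\widehat L_j:=\widehat L_{\mathrm{id},6j}$, and let $T_j$ be the projection onto the ball of radius $R_j$. Then $\Gamma_n(T_j)\le V_j+H(j/n)$. The vector defining $\widehat L_j(f)$ differs from the clean vector associated with $T_j$ in at most $2j+\varepsilon n\le3j$ entries. Theorem 3, with $k=6j$ and $s=s(j)$, therefore gives

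$$\|\widehat L_j-L\|_\infty\le C_1(\widehat V_j+A_j),\qquad A_j:=D(s(j)/n)+H(j/n),$$

where the norm is the supremum over $\mathcal F$. The total failure probability of all events used is at most $4\sum_{l\ge0}e^{-2^l\bar s}\le t$.

*Selection.* Let $\hat\jmath$ be the largest $j\in\mathcal J$ such that $\|\widehat L_j-\widehat L_i\|_\infty\le4C_1\widehat V_i$ for all $i\le j$ in $\mathcal J$. The estimator $\widehat f$ minimizes $\widehat L_{\hat\jmath}$.

Put $E:=\min_j\max(\widehat V_j,A_j)$, and let $j'$ be the smallest index with $\widehat V_{j'}\le E$. Since $A_j$ is nondecreasing, $A_{j'}\le E$, and $A_i\le E<\widehat V_i$ for $i<j'$. Hence $j'$ passes the test, so $\hat\jmath\ge j'$ and

$$\|\widehat L_{\hat\jmath}-L\|_\infty\le4C_1\widehat V_{j'}+2C_1E\le6C_1E.$$

Thus $\mathcal E(\widehat f)\le12C_1E$.

To bound $E$, fix $R\ge0$ and let $j$ be the smallest element of $\mathcal J$ with $j\ge N_R$. Then $R_j\le R$ and $16j\in\mathcal J$, so (11) gives

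$$E\le7\sqrt{\mathbb E\min(\|x\|,R)^2/n}+A_{16j}.$$

If $j>j_0$, then $j\le2N_R$ and $A_{16j}\le12D(N_R/n)$. If $j=j_0$, then $A_{16j}\le C[D(\log(2/t)/n)+H(\varepsilon)]$. Taking the infimum over $R$ finishes the proof. ∎

*Proof of Corollary 1.* Let $\theta:=d_p/n$ and $R:=s_p\theta^{-1/p}$. Then $P(\|x\|>R)\le\theta$ and

$$\sqrt{\mathbb E\min(\|x\|,R)^2/n}\le\sqrt{s_p^pR^{2-p}/n}=w_p\theta^{1-1/p}.$$

The risk bound now follows from (2). Clearly $d_p\ge1$. Finally, $\sqrt{2/\pi}\,s_p\le(\mathbb E|\langle\zeta,x\rangle|^p)^{1/p}\le w_p\sqrt d$. ∎

### A.5 Proof of Theorem 4

Write $\langle m,f\rangle_P:=\int mf\,dP$ and $\|m\|_{\mathcal F}:=\sup_{f\in\mathcal F}\langle m,f\rangle_P$. The class $\mathcal F$ is symmetric and contains $\langle v,\cdot\rangle_+$ for every unit vector $v$. Since $\langle v,x\rangle=\langle v,x\rangle_+-\langle-v,x\rangle_+$,

$$\|m\|_{\mathcal F}\ge\tfrac12\|\mathbb E[m(x)x]\|.\tag{12}$$

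The main task is to construct a random $m$ whose posterior mean is much smaller than $m$ in this seminorm. We need two lemmas. The first adapts the passage from Harnack inequalities and infimal convolution to hypercontractivity, known for diffusion semigroups (Wang, 1997; Bobkov et al., 2001).

**Lemma 3 (Sub-Gaussian posterior means).** *Let $\vartheta\sim N(0,I)$, and let $Z$ have conditional law $\mathbb P_\vartheta$. Suppose that, for some $q\ge2$ and all $\vartheta,\vartheta'$,*

$$\|d\mathbb P_\vartheta/d\mathbb P_{\vartheta'}\|_{L_q(\mathbb P_{\vartheta'})}\le e^{\|\vartheta-\vartheta'\|^2/8}.$$

*Then every $\lambda$-Lipschitz $F$ with $\mathbb EF(\vartheta)=0$ satisfies $\mathbb E\exp(\mathbb E[F(\vartheta)\mid Z])\le e^{\lambda^2/q}$.*

*Proof.* Let $q':=q/(q-1)$, and let $\psi(Z)$ be bounded away from zero and infinity. Put $\varphi(\vartheta):=\frac2{q'}\log\mathbb E_\vartheta\psi^{q'}$. Hölder's inequality gives

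$$(\mathbb E_\vartheta\psi)^2\le\exp\Big(\inf_{\vartheta'}\big\{\varphi(\vartheta')+\|\vartheta-\vartheta'\|^2/4\big\}\Big).$$

By (B5) and Jensen's inequality, $\mathbb E(\mathbb E_\vartheta\psi)^2\le e^{\mathbb E\varphi}\le\|\psi\|_{q'}^2$. For $\chi(\vartheta)\ge0$, Cauchy–Schwarz then gives $\mathbb E[\psi\chi]\le\|\psi\|_{q'}\|\chi\|_2$. By duality, $\|\mathbb E[\chi\mid Z]\|_q\le\|\chi\|_2$. Take $\chi=e^{F/q}$. Conditional Jensen and (B5) yield

$$\mathbb Ee^{\mathbb E[F\mid Z]}\le\mathbb E\big(\mathbb E[\chi\mid Z]\big)^q\le\big(\mathbb Ee^{2F/q}\big)^{q/2}\le e^{\lambda^2/q}.\qquad∎$$

**Lemma 4 (Norm of a random function).** *Let $\mathbf m$ be a bounded, jointly measurable random function on $\mathbb R^d$, and let $\beta>0$. Suppose that $\mathbb E\,\mathbf m(x)^2\le\beta^2$ for every fixed $x$, and that*

$$\mathbb E\exp\langle\mathbf m,\varphi\rangle_P\le\exp\big(\beta^2\|\varphi\|_{L_2(P)}^2/(2n)\big)\quad\text{for all }\varphi\in L_2(P).$$

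*Then $\mathbb E\|\mathbf m\|_{\mathcal F}\le C_2\beta\rho_n$.*

*Proof.* Let $\Pi:=\Pi_K$ be as in (3). By (B3) and Lemma 2, applied to the law of $\Pi x$,

$$\mathbb E\sup_f\langle\mathbf m,f\circ\Pi\rangle_P\le C\beta\sqrt{\mathbb E\|\Pi x\|^2/n}\le C\sqrt2\,\beta\rho_n.$$

By Lemma 1,

$$\sup_f\langle\mathbf m,f-f\circ\Pi\rangle_P\le\int|\mathbf m(x)|\,|\langle\hat v,x-\Pi x\rangle|\,dP(x),$$

where $\hat v$ is a measurable maximizer of the right side over the unit ball. Let $Q:=\mathbb E[\hat v\hat v^\top]\in\mathcal Q$. Take expectations and apply Cauchy–Schwarz for each fixed $x$. This bounds the expected right side by $\beta\int\|Q^{1/2}(x-\Pi x)\|\,dP$, which is at most $\beta\rho_n$ by (3). ∎

*Proof of Theorem 4.* We may assume $r_n(t,\varepsilon)>0$.

*Step 1: reduction to a linear loss.* For $m:\mathbb R^d\to[-1,1]$, draw $x\sim P$ and a sign $\xi$ with $\mathbb E[\xi\mid x]=m(x)$. Set $y:=\xi(\tau+\|x\|)$ for a large $\tau$. Since $|f(x)|\le\|x\|$,

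$$|L(f)+\langle m,f\rangle_P|\le\sup_{|z|\ge\tau}|h'(z)-\operatorname{sign}z|\cdot\mathbb E\|x\|.$$

As $\tau\to\infty$, the excess risk therefore converges, uniformly in $m$ and $f$, to

$$X_m(f):=\|m\|_{\mathcal F}-\langle m,f\rangle_P\ge0.$$

For each $\tau$, the sample is equivalent to $Z:=(x_i,\xi_i)_{i\le n}$. It thus suffices to prove the lower bound for $X_m(\widehat f)$, for all estimators based on $Z$. We may also treat the three terms of $r_n$ separately.

*Step 2: confidence.* Choose $m_0$ feasible for $D(\log(2/t)/n)$ and attaining at least half its value, and let $m:=m_0/4$. By (12), for every $f$, one of $X_m(f)$ and $X_{-m}(f)$ is at least $D(\log(2/t)/n)/16$. The Kullback–Leibler divergence between the two laws of $Z$ is

$$n\,\mathbb E\Big[m\log\frac{1+m}{1-m}\Big]\le3n\,\mathbb Em^2\le\tfrac3{16}\log(2/t).$$

By (B7), under one of the two laws the corresponding error has probability at least $\frac14(t/2)^{3/16}$. This exceeds $t$ when $t\le1/10$.

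*Step 3: contamination.* For $\varepsilon>0$, choose $m_0$ in the same way for $H(\varepsilon)$, and let $m:=m_0/4$. Couple the samples under $m$ and $-m$ so that the inputs agree and each label differs with probability $\mathbb E|m|\le\varepsilon/4$. By Markov's inequality, with probability at least $3/4$ at most $\varepsilon n$ labels differ.

Under $m$, let the adversary substitute the coupled sample whenever its budget allows. Under $-m$, let it do nothing. The observed laws are then within total variation distance $1/4$. So, under one of them, the error is at least $H(\varepsilon)/16$ with probability at least $3/8$.

*Step 4: a prior for the complexity term.* Choose a feasible $u$ such that $A:=\mathbb E[xu^\top]$ has $\|A\|_F\ge\rho_n/2$. For $\eta\in(0,1/8]$ and $\vartheta\sim N(0,I_d)$, define

$$m_\vartheta(x):=\eta\,e^{(\|u(x)\|^2-1)/2}\sin\langle\vartheta,u(x)\rangle.$$

Bounded functions of Gaussian projections are used similarly in proofs of Grothendieck's inequality. The function $m_\vartheta$ is odd in $\vartheta$ and bounded by $\eta$. Moreover,

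$$|m_\vartheta(x)-m_{\vartheta'}(x)|\le\eta|\langle\vartheta-\vartheta',u(x)\rangle|,\qquad\|m_\vartheta-m_{\vartheta'}\|_{L_2(P)}\le\frac{\eta\|\vartheta-\vartheta'\|}{\sqrt n}.\tag{13}$$

Let $Y:=\|m_\vartheta\|_{\mathcal F}$. By (13) and (B5), Lemma 4 applies with $\beta=\eta$, so $\mathbb EY\le C_2\eta\rho_n$. Lemma 1, with $\omega=|\langle v,u(x)\rangle|$ for unit vectors $v$, shows that $Y$ is Lipschitz in $\vartheta$ with constant $\eta D(1/n)\le\eta\rho_n$. Gaussian concentration then gives $\|Y\|_4\le C_3\eta\rho_n$.

Gaussian integration by parts gives $\mathbb E[\vartheta\,m_\vartheta(x)]=\eta e^{-1/2}u(x)$ for each fixed $x$. Hence $\mu_\vartheta:=\int m_\vartheta(x)\,x\,dP$ satisfies

$$\mathbb E\langle\mu_\vartheta,A\vartheta\rangle=\eta e^{-1/2}\|A\|_F^2.$$

Since $\mathbb E\|A\vartheta\|^2=\|A\|_F^2$, Cauchy–Schwarz and (12) yield $\|Y\|_2\ge\eta\rho_n/7$. By Hölder's inequality,

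$$\mathbb EY\ge\|Y\|_2^3/\|Y\|_4^2\ge c_1\eta\rho_n,\tag{14}$$

where $c_1$ is universal and does not depend on $\eta$.

*Step 5: the posterior mean is smaller.* Let $q:=1/(4\eta)\ge2$ and $\Delta:=m_\vartheta-m_{\vartheta'}$. The likelihood ratio of one observation is $1+W$, where $W=\xi\Delta(x)/(1+\xi m_{\vartheta'}(x))$. Under $\vartheta'$ and given $x$, the variable $W$ is centered and $|W|\le2|\Delta(x)|$. Hoeffding's lemma and the bound $2q^2\Delta^2\le1/2$ give

$$\mathbb E_{\vartheta'}[(1+W)^q\mid x]\le\mathbb E_{\vartheta'}[e^{qW}\mid x]\le e^{2q^2\Delta(x)^2}\le1+4q^2\Delta(x)^2.$$

Average over $x$ using (13), and multiply over the $n$ observations. The $q$-th moment of the likelihood ratio of $Z$ is then at most $e^{\|\vartheta-\vartheta'\|^2/4}$, so Lemma 3 applies.

Let $\bar m(x):=\mathbb E[m_\vartheta(x)\mid Z]$. Applying Lemma 3 to all multiples of $\vartheta\mapsto m_\vartheta(x)$ gives $\mathbb E\,\bar m(x)^2\le2\eta^2/q$. Applying it to $\vartheta\mapsto\langle m_\vartheta,\varphi\rangle_P$ verifies the second hypothesis of Lemma 4, with $\beta^2=2\eta^2/q=8\eta^3$. Thus every estimator satisfies

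$$\mathbb E\langle m_\vartheta,\widehat f\rangle_P=\mathbb E\langle\bar m,\widehat f\rangle_P\le\mathbb E\|\bar m\|_{\mathcal F}\le C_2\sqrt{8\eta}\;\eta\rho_n.\tag{15}$$

*Step 6: conclusion.* Fix a universal $\eta\le1/8$ with $C_2\sqrt{8\eta}\le c_1/2$. By (14) and (15), $X:=X_{m_\vartheta}(\widehat f)$ has mean at least $c_1\eta\rho_n/2$. Also $0\le X\le2Y$. The Paley–Zygmund inequality gives

$$\mathbb P(X\ge c_1\eta\rho_n/4)\ge\frac{c_1^2}{64C_3^2}.$$

Some fixed $\vartheta$ attains at least this probability. Any $t_0\le1/10$ strictly below this constant completes the proof. ∎

### A.6 Proofs for Section 4

*Proof of Proposition 2.* By invariance, $\mathbb E[\varphi(\|x\|)xx^\top]$ is a multiple of the identity whenever it exists. By continuity, $\mathbb E\omega_R^2\le d/n$, with equality if $R>0$. Hence $u:=\omega_Rx/\|x\|$ is feasible, and it gives $\rho_n\ge\lambda$. Proposition 1, applied to projections onto balls, gives $\rho_n\le\sqrt{\pi/2}\,\bar\rho_n$.

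Next, $P(\|x\|>R)\le d/n$ and

$$V:=\sqrt{\mathbb E\min(\|x\|,R)^2/n}=d^{-1/2}R\,\mathbb E\omega_R^2\le\lambda.$$

Let $v$ be a unit vector and let $m$ be feasible for $D(d/n)$. Cauchy–Schwarz and invariance give

$$\mathbb E\big[|m\langle v,x\rangle|\mathbf 1_{\|x\|\le R}\big]\le V,\qquad\mathbb E\big[|\langle v,x\rangle|\mathbf 1_{\|x\|>R}\big]\le d^{-1/2}\,\mathbb E\big[\|x\|\mathbf 1_{\|x\|>R}\big]\le\lambda.$$

Thus $\bar\rho_n\le3\lambda$. ∎

*Proof of (4).* Choose $R\asymp n^{1/\alpha}$ with $P(|x^{(1)}|>R)=1/n$. Let $T$ project each coordinate onto $[-R,R]$. Then $\mathbb E\|Tx\|^2\lesssim dR^2/n$ and $\Phi(T)\le\sqrt d\,\mathbb E(|x^{(1)}|-R)_+\lesssim\sqrt dR/n$. Proposition 1 gives the upper bound.

For the lower bound, let $u:=\operatorname{sign}(x^{(j)})e_j$ if $j$ is the only coordinate exceeding $R$ in absolute value, and $u:=0$ otherwise. This $u$ is feasible. Each diagonal entry of $\mathbb E[xu^\top]$ is at least $(R/n)(1-1/n)^{d-1}\ge R/(en)$. ∎

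*Proof of (5).* Work in an eigenbasis, and let $k=\min(n,d)$. For the upper bound, apply Proposition 1 to the projection onto the first $k$ coordinates. Its bias is zero if $k=d$, and otherwise is at most $\sqrt{\lambda_{n+1}}\le(\sum_{j\le n}\lambda_j/n)^{1/2}$. For the lower bound, take $u^{(j)}=\operatorname{sign}(x^{(j)})/\sqrt n$ for $j\le k$, and zero otherwise. ∎

### A.7 Proof of Proposition 3

(a) Let $\theta$ be the minimum in the statement. With probability $\theta$, let $x$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and otherwise let $x=0$. Then $s_p=\theta^{1/p}$ and $w_p=\theta^{1/p}/\sqrt d$. The choices $u=\min(1,d/(n\theta))\,x$ and $m=\min(1,\delta/\theta)\sum_jx^{(j)}$ give

$$\rho_n\ge\min(\theta,d/n)/\sqrt d,\qquad D(\delta)\ge H(\delta)\ge\min(\theta,\delta)/\sqrt d.$$

Summing yields $r_n\ge\theta/\sqrt d=w_p\theta^{1-1/p}$.

(b) Let $\theta:=2t/n$. With probability $\theta$, let $x$ be uniform on $\{e_1,\dots,e_d\}$, and otherwise let $x=e_0/n$. Set $y:=\|x\|$, so that $|y-f(x)|-|y|=-f(x)$. The condition on $n$ places both $s_p^p$ and $d^{p/2}w_p^p$ in $[2t/n,3t/n]$. This gives the range of $d_p$.

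With probability $n\theta(1-\theta)^{n-1}>t$, exactly one input differs from $e_0/n$. Call it $e_j$. ERM then maximizes $\frac{n-1}nf(e_0)+f(e_j)$. By Lemma 1, the pair $(f(e_0),f(e_j))$ lies in the unit disc, and single ReLU units realize every nonnegative unit vector. Hence $\widehat f(e_0)\le1/\sqrt2$. Comparing with $\langle e_0,\cdot\rangle_+$ gives

$$\mathcal E(\widehat f)\ge\frac{(1-\theta)(1-1/\sqrt2)}n-\theta\ge\frac1{5n}\ge\frac{s_p}{15\,t^{1/p}\,n^{1-1/p}}.$$

(c) Draw $v\sim N(0,I/d)$, let $P=N(v,I/n)$, and set $y=\|x\|$. If $\|v\|\le2$, then the constant map $T\equiv v$ and (2) give the stated bound on $r_n$. Also $L(f)=-\int f\,dP$ and $\inf_{\mathcal F}L\le-\|v\|$.

Given the sample, a fresh input has law $N(\bar v,\sigma^2I)$, where $\sigma^2\le2/n$ and $\mathbb E\|\bar v\|^2=n^2/(d+n^2)\le1/n$. Lemma 1 therefore gives $\mathbb E\int|\widehat f|\,dP\le3/\sqrt n$. For large $n$, with probability at least $1/2$, both $\|v\|\in[1/2,2]$ and $\int|\widehat f|\,dP\le1/4$. On this event $\mathcal E(\widehat f)\ge1/4$. Some fixed $v$ with $\|v\|\in[1/2,2]$ attains at least this probability. ∎

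## B CLASSICAL RESULTS

Index sets are countable, and the $r_i$ are independent uniform signs.

**(B1) Symmetrization and contraction** (Ledoux & Talagrand, 1991, Chapters 4 and 6). For i.i.d. $Z_i$ and a class of integrable functions $g$, $\mathbb E\sup_g|(\mathbb E_n-\mathbb E)g|\le2\,\mathbb E\sup_g|\frac1n\sum_ir_ig(Z_i)|$. For bounded $S\subset\mathbb R^n$ and 1-Lipschitz $\psi_i$ with $\psi_i(0)=0$,

$$\mathbb E\sup_{z\in S}\Big|\sum_ir_i\psi_i(z_i)\Big|\le2\,\mathbb E\sup_{z\in S}\Big|\sum_ir_iz_i\Big|\le\sqrt{2\pi}\;\mathbb E\sup_{z\in S}|\langle\zeta,z\rangle|.$$

**(B2) Sudakov–Fernique inequality** (Vershynin, 2018, Theorem 7.2.11). If centered Gaussian processes satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(G_i-G_j)^2$ for all $i,j$, then $\mathbb E\sup X\le\mathbb E\sup G$.

**(B3) Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). Let $X$ be centered and let $G$ be centered Gaussian. If $\mathbb Ee^{\lambda(X_i-X_j)}\le\mathbb Ee^{\lambda(G_i-G_j)}$ for all $\lambda,i,j$, then $\mathbb E\sup X\le C\,\mathbb E\sup G$.

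**(B4) Bousquet's inequality** (Bousquet, 2002, simplified by AM–GM). Suppose $|g-\mathbb Eg|\le M$ and $\operatorname{Var}g\le v^2$ throughout a class, and let $Z:=\sup_g|(\mathbb E_n-\mathbb E)g|$. With probability at least $1-e^{-s}$,

$$Z\le2\,\mathbb EZ+v\sqrt{2s/n}+4Ms/(3n).$$

**(B5) Gaussian inequalities.** If $F$ is $\lambda$-Lipschitz, then $\mathbb Ee^{F(\zeta)-\mathbb EF(\zeta)}\le e^{\lambda^2/2}$. For bounded measurable $\varphi$, the infimal-convolution inequality of Maurey (1991), followed by Jensen's inequality, gives

$$\mathbb E\exp\Big(\inf_z\{\varphi(z)+\|\zeta-z\|^2/4\}\Big)\le\big(\mathbb Ee^{-\varphi(\zeta)}\big)^{-1}\le e^{\mathbb E\varphi(\zeta)}.$$

**(B6) Minimax theorem** (Sion, 1958). Suppose $\Psi(T,Q)$ is convex and continuous in $T$ on a convex set, and concave and continuous in $Q$ on a compact convex set. Then $\inf_T\max_Q\Psi=\max_Q\inf_T\Psi$.

**(B7) Bretagnolle–Huber inequality** (Tsybakov, 2009, Lemma 2.6). For probability measures $\mathbb P,\mathbb P'$ and every event $A$, $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.
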